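\documentclass[11pt]{article}
\usepackage[letterpaper,textwidth=16cm,textheight=23cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\renewcommand{\P}{\operatorname{\mathsf{P}}}
\newcommand{\E}{\operatorname{\mathsf{E}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sgn}{\operatorname{sgn}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\cc}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Db}{\overline{\mathcal{D}}}
\newcommand{\al}{\alpha}
\newcommand{\ga}{\gamma}
\newcommand{\vp}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\title{On a Haar--Gaussian comparison for sums of\\ random orthogonal and unitary matrices}
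\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $U_1,\dots,U_n$ be independent Haar distributed $d\times d$ orthogonal (or unitary) matrices, and let $a_1,\dots,a_n$ be real numbers. We prove that
\[
\P(\|a_1U_1+\dots+a_nU_n\|>u)\le c\,\P(a\|Z\|>u)
\]
for all real $u$. Here $\|\cdot\|$ is the operator norm, $a:=\sqrt{(a_1^2+\dots+a_n^2)/d}$, $Z$ is a real (or complex) standard Gaussian $d\times d$ matrix, and $c=6.90\dots$. The inequality extends to rectangular sums $\sum A_iU_iB_i$ whose covariance operator is at most $a^2$ times the identity. It is derived from a comparison, with constant $1$, of expected traces of functions with a convex second derivative. That comparison also gives the best Khinchin-type upper bound on the $q$th moment of the Schatten $q$-norm of $\sum a_iU_i$ for $q\ge3$, and it is accompanied by majorization inequalities in the weights and in the singular values. A tail bound for self-normalized sums of independent left-invariant random matrices follows.
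\end{abstract}

The spectrum of a Gaussian random matrix is understood in great detail, in every fixed dimension. For other random matrices this knowledge is usually put to use through a limit theorem, which leaves open what happens for a given size and far in the tails. A comparison inequality has no such gap: it turns every bound for the Gaussian matrix into a bound for the matrix at hand.

How much survives the transfer depends on where the constant stands. The norm of a $d\times d$ Gaussian matrix has relative fluctuations of order $d^{-2/3}$. A constant factor in front of the \emph{matrix}, however close to $1$, therefore erases all the fine information when $d$ is large. A constant factor in front of the \emph{probability} keeps it. This note gives a comparison of the second kind for sums of random orthogonal and unitary matrices.

We first fix notation. Throughout, $\F$ is $\R$ or $\CC$, $\beta:=\dim_\R\F$, and all matrices in a given statement are over the same field $\F$. The singular values of $Y\in\F^{d\times k}$ are $s_1(Y)\ge\dots\ge s_{d\wedge k}(Y)$. We write $\|Y\|:=s_1(Y)$ and $\|Y\|_q:=(\sum_js_j(Y)^q)^{1/q}$. Let $\UU_d:=\{U\in\F^{d\times d}\colon U^*U=I\}$. A \emph{Haar matrix} is a uniformly distributed element of $\UU_d$. A function or a distribution on $\F^{d\times d}$ is \emph{bi-invariant} if it is invariant under $Y\mapsto UYV$ for all $U,V\in\UU_d$. By $Z_{d,k}$ we denote a $d\times k$ matrix with independent standard Gaussian entries in $\F$, so that each entry $z$ has $\E|z|^2=1$ and is circularly symmetric if $\F=\CC$. Finally, $\cc$ is the class of twice differentiable functions $f\colon\R\to\R$ with convex $f''$.

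Building on work of Eaton \cite{eaton1,eaton2}, Pinelis \cite{T2} proved that
\begin{equation}\label{eq:rad}
\P(\|\vp_1x_1+\dots+\vp_nx_n\|>u)\le c_3\P(\|Z_{d,1}\|>u),\qquad c_3:=2e^3/9=4.46\dots,
\end{equation}
where the $\vp_i$ are independent Rademacher random variables and the $x_i\in\R^d$ satisfy $\sum x_ix_i^*=I$. For $d=1$ the best constant is $3.17\dots$ \cite{BD}. Oleszkiewicz conjectured a similar inequality for independent random vectors $\theta_i$ uniform on the unit sphere of $\R^d$. It was proved by Nayar and Tkocz \cite{NT} with the constant $397$, and then by Pinelis \cite{pin16} in the form
\begin{equation}\label{eq:sph}
\P(\|a_1\theta_1+\dots+a_n\theta_n\|>u)\le c_3\P(a\|Z_{d,1}\|>u),\qquad a:=\sqrt{(a_1^2+\dots+a_n^2)/d}.
\end{equation}
The proof in \cite{pin16} shows that $h(\|\cdot\|)$ is bisubharmonic for even $h\in\cc$. A theorem of Baernstein and Culverhouse \cite{BC} then yields
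\begin{equation}\label{eq:BC}
\E h(\|a_1\theta_1+\dots+a_n\theta_n\|)\le\E h(\|b_1\theta_1+\dots+b_n\theta_n\|)
\end{equation}
whenever $(b_i^2)$ is majorized by $(a_i^2)$; see \cite{MO} for majorization. The tail bound is extracted from the Gaussian limit of \eqref{eq:BC}.

A Rademacher variable is a $1\times1$ real Haar matrix, and $\theta_i$ is one column of a Haar matrix. For entire Haar matrices the classical comparison with Gaussian ones, found in Marcus and Pisier \cite{MP}, carries a constant in front of the matrix. In the explicit form due to Tropp \cite{tropp12}, for $\F=\R$,
\begin{equation}\label{eq:tropp}
\E g(N(U))\le\E g\big(\tfrac32N(Z_{d,d}/\sqrt d\,)\big)
\end{equation}
for a Haar matrix $U$, every norm $N$ and every nondecreasing convex $g$. In this generality some such factor is needed, because $\|U\|_1=d$ while $\|Z_{d,d}/\sqrt d\,\|_1\sim\frac8{3\pi}d$ in probability as $d\to\infty$. The comparisons of Brailovskaya and van Handel \cite{BvH} and Tropp \cite{tropp26} apply to general independent sums and avoid this factor, at the price of additive errors that depend on the dimension and on the size of the summands. For fixed $n$ and $d\to\infty$, the norm of $\sum a_iU_i$ is located by the theory of strong convergence; see \cite{CM,CGvH}.

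We shall see that, for spectral statistics built from the class $\cc$, there is no loss at all. Call $F\colon\F^{d\times d}\to\R$ a \emph{trace function} if
\begin{equation}\label{eq:F}
F(Y)=\tr f\big(H+AYB+(AYB)^*\big)
\end{equation}
for some $f\in\cc$, some natural $N$, some Hermitian $H\in\F^{N\times N}$, and some $A\in\F^{N\times d}$ and $B\in\F^{d\times N}$.

\begin{theorem}\label{th:1}
Let $F$ be a trace function on $\F^{d\times d}$, and let $U,V,U_1,\dots,U_n$ be independent $d\times d$ Haar matrices.
\begin{enumerate}
\item[\rm(i)] The function $w\mapsto\E F\big(U\diag(\sqrt{w_1},\dots,\sqrt{w_d}\,)V\big)$ is Schur-convex on $[0,\infty)^d$.
\item[\rm(ii)] If $X$ is a bi-invariant random matrix with $\E\|X\|_2^2=d$, such as $Z_{d,d}/\sqrt d$, and $\E F(X)$ exists in $(-\infty,\infty]$, then
\[
\E F(U)\le\E F(X).
\]
\item[\rm(iii)] If $a_i,b_i$ are real and $(b_1^2,\dots,b_n^2)$ is majorized by $(a_1^2,\dots,a_n^2)$, then
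\[
\E F(a_1U_1+\dots+a_nU_n)\le\E F(b_1U_1+\dots+b_nU_n).
\]
\end{enumerate}
\end{theorem}

To apply this to singular values, take an even $h\in\cc$ and put $T_h(Y):=\sum_jh(s_j(Y))$ for $Y\in\F^{d\times k}$. Then
\begin{equation}\label{eq:dil}
2T_h(Y)+|d-k|\,h(0)=\tr h\begin{pmatrix}0&Y\\Y^*&0\end{pmatrix},
\end{equation}
so that $Y\mapsto T_h(C+AYB)$ is a trace function up to an additive constant. Thus (iii) contains \eqref{eq:BC} as the case of one column. Applying (ii) to one summand at a time, we also get
\begin{equation}\label{eq:mom}
\E T_h\Big(C+\sum_{i=1}^nA_iU_iB_i\Big)\le\E T_h\Big(C+\sum_{i=1}^nA_iX_iB_i\Big).
\end{equation}
Here the $U_i$ are independent Haar matrices of any sizes $d_i\times d_i$, the $X_i$ are independent bi-invariant $d_i\times d_i$ random matrices with $\E\|X_i\|_2^2=d_i$, and $C,A_i,B_i$ are any nonrandom matrices of matching sizes. All the expectations involved exist in $(-\infty,\infty]$, since $h(x)\ge h(0)+h''(0)x^2/2$.

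The corresponding tail comparison is as follows.

\begin{theorem}\label{th:2}
Let $S:=A_1U_1B_1+\dots+A_nU_nB_n$, where the $U_i$ are independent $d_i\times d_i$ Haar matrices and $A_i\in\F^{d\times d_i}$, $B_i\in\F^{d_i\times k}$ are nonrandom. Let $a>0$ be such that
\begin{equation}\label{eq:cov}
\E|\tr M^*S|^2=\sum_{i=1}^n\frac{\|A_i^*MB_i^*\|_2^2}{d_i}\le a^2\|M\|_2^2\quad\text{for all }M\in\F^{d\times k}.
\end{equation}
Take any real $u$ and put $p:=\P(a\|Z_{d,k}\|>u)$. Then
\begin{equation}\label{eq:tail}
\P(\|S\|\ge u)\le c\,p,\qquad c:=\exp\sqrt[3]{6\zeta(3)}=6.90\dots,
\end{equation}
where $\zeta(3)=\sum_{j\ge1}j^{-3}$. Moreover,
\begin{equation}\label{eq:tail2}
\P(\|S\|\ge u)\le c_3\,p\,(1+4.1p)\quad\text{if }p\le e^{-3}.
\end{equation}
\end{theorem}

The inequality in the abstract is the case $A_i=a_iI$, $B_i=I$. By the central limit theorem, the supremum of $\P(\|\sum a_iU_i\|>u)$ over all $n$ and all weights with a given $a$ is at least $p$. So Theorem~\ref{th:2} determines this supremum up to a factor less than $7$, for all $d$ and $u$. We do not claim that $c$ is optimal. With $k=1$, the theorem includes both \eqref{eq:rad} and \eqref{eq:sph}, with $c$ in place of $c_3$.

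The matrix case differs from the vector case in the following way. A Gaussian vector is a scale mixture of uniform distributions on spheres, so that only convexity in one radial variable is needed. A Gaussian matrix has $d$ singular values, and they stay spread out as $d$ grows. Convexity in each squared singular value separately will follow from a theorem of Hein\"avaara \cite[Corollary~1.2]{hein}: for Hermitian $H$ and $M$ and smooth $f$,
\begin{equation}\label{eq:hein}
f^{(4)}\ge0\quad\Longrightarrow\quad\frac{d^4}{dx^4}\tr f(H+xM)\ge0\ \text{ for all real }x.
\end{equation}
This is not enough, as an example at the end of the note shows. The additional ingredient is a second differential inequality of order four, of the opposite sign.

On $\F^{2\times2}$, consider Cayley's operator
\[
\D:=\partial_{11}\partial_{22}-\partial_{12}\partial_{21},\qquad\partial_{ij}:=\partial/\partial Y_{ij}.
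\]
If $\F=\CC$, these are the Wirtinger derivatives, and $\Db$ is the same operator formed with $\partial/\partial\overline{Y_{ij}}$. If $\F=\R$, then $\Db:=\D$. By a polynomial on a space of matrices we mean a polynomial in the real coordinates. A real-valued polynomial $F$ on $\F^{d\times d}$ will be called \emph{admissible} if
\begin{align}
&\frac{d^4}{dx^4}F(Y+xY')\ge0\quad\text{for all }Y,Y'\in\F^{d\times d}\text{ and }x\in\R,\label{eq:adm1}\\
&\Db\D\phi\le0\quad\text{for every function of the form }\F^{2\times2}\ni Y\mapsto\phi(Y)=F(C+AYB).\label{eq:adm2}
\end{align}
Admissibility is preserved by substitutions $Y\mapsto C+AYB$, with $Y$ square of any size, and by averaging over compact families of them. It plays the role that bisubharmonicity has in \cite{BC,pin16}.

If $\phi$ is a bi-invariant polynomial, then $\phi(\diag s)$ is symmetric and even in each $s_j$, so it is a polynomial in the power sums of the $s_j^2$. Hence
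\begin{equation}\label{eq:Phi}
\phi(Y)=\Phi(Y^*Y),
\end{equation}
where $\Phi$ is a polynomial on Hermitian matrices that depends only on the eigenvalues.

The two theorems rest on four lemmas.

\begin{lemma}\label{lem:1}
If $f$ is a real polynomial with $f^{(4)}\ge0$ on $\R$, then the trace function \eqref{eq:F} is admissible.
\end{lemma}

\begin{lemma}\label{lem:2}
If $\psi$ is a real-valued bi-invariant polynomial on $\F^{2\times2}$ with $\Db\D\psi\le0$, then $(\D\psi)(I)\le0$.
\end{lemma}

\begin{lemma}\label{lem:3}
Let $\phi$ be a bi-invariant admissible polynomial on $\F^{d\times d}$, and let $\Phi$ be as in \eqref{eq:Phi}.
\begin{enumerate}
\item[\rm(a)] For every $B\in\F^{d\times d}$ and every orthoprojector $P$, the function $s\mapsto\Phi\big(B^*(I-P+sP)B\big)$ is convex on $[0,\infty)$.
\item[\rm(b)] The function $w\mapsto\Phi(\diag w)$ is Schur-convex on $[0,\infty)^d$.
\end{enumerate}
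\end{lemma}

\begin{lemma}\label{lem:4}
Let $a>0$, and let $S$ be any $d\times k$ random matrix such that
\begin{equation}\label{eq:cubic}
\E\sum_j(s_j(S)-t)_+^3\le\E\sum_j(s_j(aZ_{d,k})-t)_+^3\quad\text{for all }t\ge0.
\end{equation}
Then \eqref{eq:tail} and \eqref{eq:tail2} hold.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:1}]
Condition \eqref{eq:adm1} is \eqref{eq:hein}. Each function $\phi$ in \eqref{eq:adm2}, and each translate of it, is again of the form \eqref{eq:F} with the same $f$. So it suffices to show that $(\Db\D F)(0)\le0$ when $d=2$.

Let $(v_i)$ be an orthonormal eigenbasis of $H$ in $\F^N$, with eigenvalues $\lambda_i$. Put $\al_i:=A^*v_i\in\F^2$ and $\ga_i:=Bv_i\in\F^2$. In this basis, $M:=AYB+(AYB)^*$ has the entries
\[
M_{ij}=\al_i^*Y\ga_j+\ga_i^*Y^*\al_j.
\]
The homogeneous part of degree four of $F$ is
\[
\frac14\sum_{i,j,k,l=1}^Nf'[\lambda_i,\lambda_j,\lambda_k,\lambda_l]\,M_{ij}M_{jk}M_{kl}M_{li},
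\]
where $f'[\cdots]$ is the third divided difference of $f'$. This standard formula is checked on monomials $f$ by expanding $\frac d{dx}\tr f(H+xM)=\tr Mf'(H+xM)$ in powers of $x$. The divided difference is symmetric in its arguments, and it is nonnegative because $f^{(4)}\ge0$. We may therefore symmetrize over the order of the four indices. It then suffices to show, for arbitrary vectors $\al_1,\dots,\al_4,\ga_1,\dots,\ga_4\in\F^2$, that
\[
\Db\D\Pi\le0,\quad\text{where}\quad\Pi:=\sum\nolimits'M_{ij}M_{jk}M_{kl}M_{li}
\]
and $\sum'$ is the sum over the $24$ permutations $(i,j,k,l)$ of $(1,2,3,4)$.

Put $\al_{ij}:=\det[\al_i,\al_j]$ and $\ga_{ij}:=\det[\ga_i,\ga_j]$. Direct differentiation gives, for any indices,
\begin{equation}\label{eq:pair}
\D\big[(\al_i^*Y\ga_j)(\al_k^*Y\ga_l)\big]=\overline{\al_{ik}}\,\ga_{jl},\qquad
\Db\big[(\ga_i^*Y^*\al_j)(\ga_k^*Y^*\al_l)\big]=\overline{\ga_{ik}}\,\al_{jl}.
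\end{equation}
For a permutation $(i,j,k,l)$, let
\[
y_{ij}:=\sgn(i,j,k,l)\,\al_{ij}\ga_{kl}.
\]
This number does not depend on the order of $k$ and $l$, and $y_{ij}=y_{ji}$. Note that a cyclic shift of $(i,j,k,l)$ by one place changes the sign of the permutation.

\emph{The case $\F=\CC$.} Only those terms of $\Pi$ contribute in which two factors are linear in $Y$ and two are linear in $Y^*$. The first two factors can be cyclically adjacent, in four ways, or opposite, in two ways. By \eqref{eq:pair} and cyclic relabeling,
\begin{align*}
\Db\D\Pi&=4\sum\nolimits'\overline{\al_{ij}}\,\ga_{jk}\,\overline{\ga_{kl}}\,\al_{li}+2\sum\nolimits'\overline{\al_{ik}}\,\ga_{jl}\,\overline{\ga_{jl}}\,\al_{ki}\\
&=-4\sum\nolimits'\overline{y_{ij}}\,y_{il}-2\sum\nolimits'|y_{ik}|^2
=-4\sum_{i=1}^4\Big|\sum_{j\ne i}y_{ij}\Big|^2\le0.
\end{align*}

\emph{The case $\F=\R$.} Now \eqref{eq:pair} gives, for any indices,
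\[
\langle ij,kl\rangle:=\D(M_{ij}M_{kl})=\al_{ik}\ga_{jl}+\al_{il}\ga_{jk}+\al_{jk}\ga_{il}+\al_{jl}\ga_{ik}.
\]
On a product of four linear forms, $\D^2$ equals twice the sum, over the three pairings of the forms, of the products of the values of $\D$ on the two pairs. Hence
\begin{equation}\label{eq:wick}
\D^2\Pi=4\sum\nolimits'\langle ij,jk\rangle\langle kl,li\rangle+2\sum\nolimits'\langle ij,kl\rangle\langle jk,li\rangle.
\end{equation}
Let $\Sigma_0:=\sum'y_{ij}^2$, $\Sigma_1:=\sum'y_{ij}y_{ik}$, and $\Sigma_2:=\sum'y_{ij}y_{kl}$. We have
\begin{align*}
\langle ij,jk\rangle\langle kl,li\rangle&=(\al_{ij}\ga_{jk}+\al_{jk}\ga_{ij})(\al_{kl}\ga_{li}+\al_{li}\ga_{kl})\\
&=-y_{ij}y_{il}-y_{jk}y_{kl}+\al_{ij}\al_{kl}\ga_{jk}\ga_{li}+\al_{jk}\al_{li}\ga_{kl}\ga_{ij}.
\end{align*}
The last two terms differ by a cyclic shift, so they have the same sum. Symmetrize the first of them in $k$ and $l$, and use the Pl\"ucker identity $\ga_{jk}\ga_{li}-\ga_{jl}\ga_{ki}=\ga_{ij}\ga_{kl}$. This shows that each of the two sums is $\Sigma_2/2$. So the first sum in \eqref{eq:wick} is $-2\Sigma_1+\Sigma_2$. Next,
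\[
\langle ij,kl\rangle\langle jk,li\rangle=-(y_{il}+y_{jk}-y_{ik}-y_{jl})(y_{ij}+y_{kl}-y_{ik}-y_{jl}),
\]
so the second sum in \eqref{eq:wick} is $4\Sigma_1-2\Sigma_0-2\Sigma_2$. Altogether, $\D^2\Pi=-4\Sigma_0\le0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:2}]
In each case we represent $(\D\psi)(I)$ as an integral of $\Db\D\psi$ with respect to a positive measure.

\emph{The case $\F=\R$.} Write
\[
Y=\begin{pmatrix}x_1+y_1&y_2-x_2\\y_2+x_2&x_1-y_1\end{pmatrix},\quad\text{so that}\quad\D=\tfrac14(\Delta_x-\Delta_y).
\]
Multiplying $Y$ on both sides by rotations turns the plane vectors $x$ and $y$ through two arbitrary angles. Multiplying $Y$ on the right by $\diag(1,-1)$ interchanges $x$ and $y$. So $\psi$ is a symmetric polynomial in $\xi:=|x|^2$ and $\eta:=|y|^2$. On polynomials in $\xi,\eta$ we have $\D=\partial_\xi\,\xi\,\partial_\xi-\partial_\eta\,\eta\,\partial_\eta$. Every polynomial $g(\xi,\eta)$ satisfies the following form of \'Asgeirsson's mean value theorem \cite{asg}:
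\[
g(1,0)-g(0,1)=\int_0^1\!\!\int_0^1(\D g)\big(st,(1-s)(1-t)\big)\,ds\,dt.
\]
Indeed, for $g=\xi^j\eta^l$ the beta integral shows that the right side is $\binom{j+l}j^{-2}(1_{j\ge1}-1_{l\ge1})$, which equals the left side. Take $g:=\D\psi$. This polynomial is antisymmetric, and $Y=I$ corresponds to $(\xi,\eta)=(1,0)$. So the left side is $2(\D\psi)(I)$, while the right side is nonpositive.

\emph{The case $\F=\CC$.} Let $w_1,w_2$ be the eigenvalues of $Y^*Y$. Then $\psi$ is a polynomial in $\tau:=\|Y\|_2^2=w_1+w_2$ and $\delta:=|\det Y|^2=w_1w_2$. For any polynomial $g(\tau,\delta)$, the chain rule gives
\[
\D g=\overline{\det Y}\;Lg,\qquad\Db g=\det Y\;Lg,\qquad L:=\partial_\tau^2+\tau\partial_\tau\partial_\delta+\delta\partial_\delta^2+2\partial_\delta,
\]
and also
\[
(w_1-w_2)Lg=\partial_{w_1}\partial_{w_2}\big[(w_1-w_2)g\big].
\]
Since $\Db$ commutes with multiplication by $\det Y$, we have $\det Y\cdot\Db\D\psi=\Db(\delta L\psi)$, whence $\Db\D\psi=L(\delta L\psi)$. So the polynomial $R(w_1,w_2):=(w_1-w_2)w_1w_2L\psi$ satisfies $\partial_{w_1}\partial_{w_2}R=(w_1-w_2)\Db\D\psi$. Also, $\partial_{w_1}R(1,0)=0$ and $\partial_{w_1}R(1,1)=(\D\psi)(I)$. Therefore
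\[
(\D\psi)(I)=\int_0^1(1-x)\,(\Db\D\psi)\big(\diag(1,\sqrt x\,)\big)\,dx\le0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:3}]
(a) This is the one-dimensional argument of \cite{eaton1,T2}. The polynomial $g(x):=\phi((I-P+xP)B)$ is even, because $I-2P\in\UU_d$. By \eqref{eq:adm1}, $g^{(4)}\ge0$, so $g'''\ge0$ on $[0,\infty)$. The function in question is $g(\sqrt s\,)$, and its second derivative at $s>0$ is $\frac14s^{-3/2}\int_0^{\sqrt s}xg'''(x)\,dx\ge0$.

(b) For $d=1$ there is nothing to prove. Schur-convexity of a symmetric function can be checked for two variables at a time. Replacing $\phi$ by $Y\mapsto\phi\big(Y\oplus\diag(\sqrt{w_3},\dots,\sqrt{w_d}\,)\big)$, we may thus assume that $d=2$. Write a Hermitian matrix as
\[
W=\begin{pmatrix}t+z_1&z_2+\ii z_3\\z_2-\ii z_3&t-z_1\end{pmatrix},\qquad t\in\R,\quad z\in\R^{\beta+1},
\]
where $z_3$ is absent if $\F=\R$. Its eigenvalues are $t\pm|z|$. So $\Phi$ is radial in $z$, and we must show that it is nondecreasing in $|z|\in[0,t]$. For this it is enough to prove that
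\begin{equation}\label{eq:subh}
\Delta_z\Phi\ge0\quad\text{for }|z|<t.
\end{equation}

Let $\Box:=\partial_t^2-\Delta_z$. For any polynomial $\Psi$ on Hermitian $2\times2$ matrices,
\begin{equation}\label{eq:box}
\D\big[\Psi(Y^*Y)\big]\big|_{Y=I}=\beta^{-2}(\Box\Psi)(I).
\end{equation}
To see this, put $Y=I+X$, so that $Y^*Y=I+X+X^*+X^*X$. The operator $\D$ annihilates each entry of $X^*X$, so this term may be dropped. On functions of $I+X+X^*$, the operators $\beta\partial_{11}$ and $\beta\partial_{22}$ act as $\partial_t\pm\partial_{z_1}$, and $\beta\partial_{12}$ and $\beta\partial_{21}$ act as $\partial_{z_2}\mp\ii\partial_{z_3}$. This gives \eqref{eq:box}.

Now fix a positive definite matrix $W_0=B^*B$, let $V$ be a $2\times2$ Haar matrix, and put
\[
\psi(Y):=\E\phi(YVB)=\Psi(Y^*Y),\qquad\Psi(W):=\E\Phi(B^*V^*WVB).
\]
Then $\psi$ is bi-invariant and admissible, so $(\Box\Psi)(I)\le0$ by Lemma~\ref{lem:2} and \eqref{eq:box}. The linear map $W\mapsto B^*V^*WVB$ multiplies the quadratic form $\det W=t^2-|z|^2$ by $|\det B|^2$. It is therefore a multiple of a Lorentz transformation, and $(\Box\Psi)(I)=|\det B|^2(\Box\Phi)(W_0)$. We conclude that
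\begin{equation}\label{eq:wave}
\partial_t^2\Phi\le\Delta_z\Phi\quad\text{at }W_0.
\end{equation}

On the other hand, for a unit vector $\omega\in\R^{\beta+1}$, the matrix with $(t,z)=(1,\omega)$ is nonnegative definite of rank one. Hence it is a positive multiple of $B^*PB$ for some orthoprojector $P$. By (a), $(\partial_t+\omega\cdot\nabla_z)^2\Phi\ge0$ at $W_0$. Averaging over $\omega$, we get
\[
\partial_t^2\Phi+\frac1{\beta+1}\,\Delta_z\Phi\ge0\quad\text{at }W_0.
\]
Together with \eqref{eq:wave}, this yields \eqref{eq:subh}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:4}]
The passage from truncated third moments to a log-concave tail follows \cite{T2,pin98}. In addition, we have to control the singular values other than the largest one.

We may take $a=1$. Let $m:=d\wedge k$, $\nu:=|d-k|$, $s_j:=s_j(Z_{d,k})$, and $G(x):=\P(s_1>x)$. The joint density of $(s_1,\dots,s_m)$ on $(0,\infty)^m$ is proportional to
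\begin{equation}\label{eq:dens}
\prod_{i<j}(s_i^2-s_j^2)_+^\beta\,\prod_is_i^{\beta(\nu+1)-1}e^{-\beta s_i^2/2}.
\end{equation}
We use two known properties of this density; cf.\ \cite{BKM,DH}.

First, it is log-concave, since $(s_i^2-s_j^2)_+=(s_i-s_j)_+(s_i+s_j)$. By Pr\'ekopa's theorem on marginals \cite{prek}, $G$ is log-concave on $\R$.

Second, each factor $(s_i^2-s_j^2)_+^\beta$ is totally positive of order two, because $x_+^\beta$ is log-concave. So the density is multivariate totally positive of order two. Under such a density, an increasing function and a decreasing function are nonpositively correlated; this is the FKG inequality \cite{KR}. We deduce from it that
\begin{equation}\label{eq:power}
\P(s_j>x)\le G(x)^j\quad\text{for all }j\text{ and }x.
\end{equation}
Let $2\le j\le m$. By \eqref{eq:dens}, the conditional law of $(s_2,\dots,s_m)$ given $s_1=y$ is the law of the singular values of $Z_{d-1,k-1}$, reweighted by the decreasing function $\prod_{i\ge2}(y^2-s_i^2)_+^\beta$. Hence
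\[
\P(s_j>x\mid s_1=y)\le\P\big(s_{j-1}(Z_{d-1,k-1})>x\big)\le\P(s_{j-1}>x),
\]
where the last step holds because passing to a submatrix does not increase singular values. Integrating over $y>x$ gives $\P(s_j>x)\le G(x)\P(s_{j-1}>x)$, and \eqref{eq:power} follows.

If $u\le0$, then $p=1$ and the lemma is trivial. Let $u>0$, so that $p=G(u)\in(0,1)$. By log-concavity, there is a real $\lambda$ such that $G(x)\le pe^{-\lambda(x-u)}$ for all real $x$. Taking $x=0$, we see that $pe^{\lambda u}\ge1$, and so $\lambda>0$. Take any $r>0$ with $pe^r\le1$. Then $t:=u-r/\lambda\ge0$. By Markov's inequality, \eqref{eq:cubic}, and \eqref{eq:power},
\begin{equation}\label{eq:Li}
\P(\|S\|\ge u)\le\frac1{(u-t)^3}\sum_{j=1}^m\int_t^\infty3(x-t)^2p^je^{-j\lambda(x-u)}\,dx
=\frac6{r^3}\sum_{j=1}^m\frac{(pe^r)^j}{j^3}.
\end{equation}
If $cp>1$, then \eqref{eq:tail} is trivial. Otherwise take $r=\ln c$; the right side of \eqref{eq:Li} is then at most $6\zeta(3)r^{-3}pe^r=cp$. If $p\le e^{-3}$, take $r=3$; the right side is then at most $c_3p\,\big(1+(\zeta(3)-1)e^3p\big)$, and $(\zeta(3)-1)e^3<4.1$.
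\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:1}]
On any compact interval, a function $f\in\cc$ is a uniform limit of polynomials whose fourth derivative is nonnegative on $\R$. Indeed, one can mollify $f$, approximate $\sqrt{f^{(4)}}$ by a polynomial, and integrate the square of that polynomial four times.

Put $\phi(Y):=\E F(UYV)=\Phi(Y^*Y)$. If $f$ is a polynomial, then $\phi$ is bi-invariant and admissible by Lemma~\ref{lem:1}. Lemma~\ref{lem:3} then gives (i), and also the convexity of $s\mapsto\Phi(sI)$ on $[0,\infty)$. Both properties pass to the limit, so they hold for all $f\in\cc$. Now (ii) follows from (i) and Jensen's inequality:
\[
\E F(X)=\E\Phi(X^*X)\ge\E\Phi\big(d^{-1}\|X\|_2^2\,I\big)\ge\Phi(I)=\E F(U).
\]

In (iii) we may again assume that $f$ is a polynomial. It suffices to change two weights at a time, and the other summands can be absorbed in $H$ by conditioning. So let $n=2$ and, by symmetry, $a_1,a_2\ge0$. Write $\Re Y:=(Y+Y^*)/2$. Since $a_1U_1+a_2U_2$ is bi-invariant and $U_1^*U_2$ is a Haar matrix,
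\[
\E F(a_1U_1+a_2U_2)=\E\Phi(W)=:g(\rho),\qquad W:=\sigma I+\rho\Re V,
\]
where $\sigma:=a_1^2+a_2^2$ and $\rho:=2a_1a_2$. We must show, for fixed $\sigma$, that $g'(\rho)\ge0$ when $0<\rho<\sigma$. In this range $W$ is positive definite. If $\F=\R$ and $d=1$, then $2g(\rho)=\Phi(\sigma+\rho)+\Phi(\sigma-\rho)$, and the claim follows from the convexity of $\Phi$.

In all other cases, let $K$ run over the standard orthonormal basis of the real space of skew-Hermitian matrices. In terms of the matrix units $e_{jl}$, it consists of $(e_{jl}-e_{lj})/\sqrt2$ for $j<l$ and, if $\F=\CC$, also of $\ii(e_{jl}+e_{lj})/\sqrt2$ for $j<l$ and of $\ii e_{jj}$. Then $\sum_KK^2=-\kappa I$ with $\kappa>0$. The value of $\E\Phi'(W)[\Re(VK)]$ does not change when $V$ is replaced throughout by $Ve^{xK}$. Differentiating at $x=0$ and summing over $K$, we get
\[
\kappa\,g'(\rho)=\rho\,\E Q(V),\qquad Q(V):=\sum_K\Phi''(W)[\Re(VK),\Re(VK)].
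\]

It remains to show that $Q\ge0$. The sum defining $Q$ does not depend on the choice of the orthonormal basis, so $Q$ is invariant under conjugation. We may therefore assume that $V$ is in normal form. That is, $V$ is diagonal if $\F=\CC$, and block diagonal with $2\times2$ rotation blocks and $1\times1$ blocks $\pm1$ if $\F=\R$. Then $W$ is diagonal, and it is a scalar on each block. There are two kinds of $K$.

If $K$ is supported outside the diagonal blocks, then $M:=\Re(VK)$ has zero diagonal. By Schur's theorem \cite{MO}, the eigenvalues of $W+xM$ majorize its diagonal, which is that of $W$. By (i), $\Phi(W+xM)\ge\Phi(W)$ for all small real $x$. Hence $\Phi''(W)[M,M]\ge0$.

Otherwise, $K$ is supported in one diagonal block. Then $\Re(VK)$ is a real multiple of the orthoprojector $P$ on that block, and thus of $W^{1/2}PW^{1/2}$. The corresponding term is nonnegative by Lemma~\ref{lem:3}(a) with $B=W^{1/2}$.
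\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:2}]
For $t\ge0$, the function $h(x):=(|x|-t)_+^3$ is even, convex, and in $\cc$. Let $S_0$ be obtained from $S$ by replacing the $U_i$ with independent copies of $Z_{d_i,d_i}/\sqrt{d_i}$. By \eqref{eq:mom}, $\E T_h(S)\le\E T_h(S_0)$. The matrix $S_0$ is centered Gaussian, and it is circularly symmetric if $\F=\CC$. By \eqref{eq:cov}, its covariance operator is at most that of $aZ_{d,k}$. So $aZ_{d,k}$ equals $S_0+S_1$ in distribution, for some centered Gaussian matrix $S_1$ independent of $S_0$. By \eqref{eq:dil}, $T_h$ is convex, and Jensen's inequality gives $\E T_h(S_0)\le\E T_h(aZ_{d,k})$. Thus \eqref{eq:cubic} holds, and Lemma~\ref{lem:4} applies.
\end{proof}

We turn to applications. The first one requires no moment assumptions.

\begin{cor}\label{cor:1}
Let $X_1,\dots,X_n$ be independent $d\times k$ random matrices, each with a distribution invariant under left multiplication by $\UU_d$. Put $W:=X_1^*X_1+\dots+X_n^*X_n$, and let $W^{-1/2}$ be the Moore--Penrose inverse of $W^{1/2}$. Then, for all real $u$ and with $c$ as in \eqref{eq:tail},
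\[
\P\big(\sqrt d\,\|(X_1+\dots+X_n)W^{-1/2}\|\ge u\big)\le c\,\P(\|Z_{d,k}\|>u).
\]
\end{cor}

Indeed, replacing each $X_i$ by $U_iX_i$, with independent Haar matrices $U_i$, changes neither $W$ nor the joint distribution. Conditionally on the $X_i$, Theorem~\ref{th:2} applies with $A_i=I$, $B_i=X_iW^{-1/2}$, and $a=1/\sqrt d$, because $\sum B_i^*B_i\le I$. For $\F=\R$ and $d=1$, this is the setting of Hotelling's $T^2$ test under a symmetry condition, studied in \cite{T2}. For general $d$, the statistic is its largest-root analogue.

\begin{cor}\label{cor:2}
Let $U_1,\dots,U_n$ be independent $d\times d$ Haar matrices, and let $B_1,\dots,B_n\in\F^{d\times d}$ satisfy $\sum B_i^*B_i\le I$. Then, with a universal constant $C$,
\[
\P(\|U_1B_1+\dots+U_nB_n\|\ge2+x)\le C\exp(-d\,x^{3/2}/C)\quad\text{for }0<x\le1.
\]
\end{cor}

This follows from Theorem~\ref{th:2} and the bound $\P(\|Z_{d,d}\|^2\ge4d(1+x))\le C\exp(-d\,x^{3/2}/C)$ for $0<x\le1$, due to Ledoux and Rider \cite[Theorem~2]{LR}. Thus the norm exceeds $2$ by at most the Tracy--Widom order $d^{-2/3}$, uniformly in $n$ and in the coefficients. For a particular sum, such as one with $n=1$, the norm may of course be well below $2$.

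\begin{cor}\label{cor:3}
Let $q\ge3$, let $U_1,\dots,U_n$ be independent $d\times d$ Haar matrices, and let $a_1,\dots,a_n$ be real. Then $\E\|\sum a_iU_i\|_q^q$ is Schur-concave in $(a_1^2,\dots,a_n^2)$, and
\[
\E\|a_1U_1+\dots+a_nU_n\|_q^q\le(a_1^2+\dots+a_n^2)^{q/2}\,\E\|Z_{d,d}/\sqrt d\,\|_q^q.
\]
For each $d$ and $q\ge3$, the constant on the right is the best one that does not depend on $n$.
\end{cor}

Here one uses Theorem~\ref{th:1}(iii) and \eqref{eq:mom} with $h(x)=|x|^q$. The optimality follows from the central limit theorem and Fatou's lemma.

Theorem~\ref{th:2} also covers matrices with independent entries or blocks. For instance, with all $d_i=1$ it shows that a $d\times k$ matrix $R$ of independent random signs satisfies $\P(\|R\|\ge u)\le c\,\P(\|Z_{d,k}\|>u)$ for all $u$. Tail bounds of Tracy--Widom type for such matrices, with unspecified constants in the exponent, were obtained by Feldheim and Sodin \cite{FS}.

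Two examples show the limits of these results. First, the operator norm in \eqref{eq:tail} cannot be replaced by an arbitrary unitarily invariant norm, whatever the universal constant. This is seen from the remark on $\|\cdot\|_1$ after \eqref{eq:tropp}.

Second, $AYB$ in \eqref{eq:F} cannot be replaced by an arbitrary linear function of $Y$, although \eqref{eq:hein} would still apply. Take $\F=\CC$, $d=2$, and $F(Y)=f(\Re\tr Y)$. The symmetric random variables $\Re\tr U$ and $\Re\tr Z_{2,2}/\sqrt2$ have the same fourth moment, since $\E|\tr U|^4=2$. If Theorem~\ref{th:1}(ii) held for these $F$, then the choices $f(x)=x^4\pm\lambda^{-4}\cos\lambda x$, $\lambda>0$, would show that the two variables have the same characteristic function. This is impossible, as only one of them is bounded. So \eqref{eq:adm1} alone does not suffice. Our results do not address sums with tensor coefficients, $\sum A_i\otimes U_i$.

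The class $\cc$ has also appeared recently in free probability. Hein\"avaara \cite{hein26} showed that, on such functions, free convolution is dominated by classical convolution, and Kumar and Meka \cite{KM} gave a finite-dimensional version of that result. Soong \cite{soong} proved that free additive convolution preserves the higher-order convex orders. Theorem~\ref{th:1}(i) may be viewed as a counterpart of the fourth-order case of Soong's theorem, for bi-invariant summands and in every finite dimension.

\end{document}
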